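\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{The Complexity of Nonlinear Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine the cost of finding a $k$-sparse solution $x^*\in\R^N$ of a \emph{nonlinear} equation $A(x)=y$, when $A$ preserves squared distances to $x^*$ up to factors $1\pm\delta$. For \emph{linear} maps a small restricted isometry constant permits recovery in polynomial time. For nonlinear maps, distance preservation has so far been known to suffice only if the entries of $x^*$ decay at a fast geometric rate.

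For fixed $k$ and all but finitely many $\delta\in(0,1)$ we prove that the optimal number of evaluations of $A$ has the exact order
\[
N^{\lceil 2\delta^2k/(1+\delta^2)\rceil}.
\]
More generally, we find the exact exponent for every profile of magnitudes of $x^*$. It stays bounded as $k$ grows if and only if the best $j$-term approximation errors decay geometrically. The upper bound is attained by a deterministic greedy method, stable under noise, which selects indices by a tournament. The lower bound allows randomization, derivatives of all orders, and free exact residual minimization on any small support. Under the randomized Strong Exponential Time Hypothesis the displayed exponent is also optimal for explicitly given maps.

The full nonlinear restricted isometry property lowers this exponent by a factor of at most four, and it permits recovery at polynomial cost if and only if $\delta=O(k^{-1/2})$. Finally, we obtain the exact worst-case exponent under the condition used for phase retrieval.
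\end{abstract}

\section{Introduction}

\subsection{Sparse Solutions of Nonlinear Equations}

We consider the recovery of a vector $x^*\in\R^N$ with at most $k$ nonzero entries from data $y=A(x^*)+e$, where $A:\R^N\to\R^m$ is a nonlinear map and $e$ is noise. Let $\Sigma_k$ be the set of $k$-sparse vectors and $\|\cdot\|$ the Euclidean norm. The natural approach is the residual minimization
\begin{equation}\label{problem}
\min_{z\in\Sigma_k} f(z),\qquad f(z):=\|A(z)-y\|_{\ell_p},\qquad 1\le p\le2 .
\end{equation}
Its solutions are within $2\|e\|_{\ell_p}/\alpha$ of $x^*$ as soon as
\begin{equation}\label{bcc}
\alpha\|z-x^*\|\le\|A(z)-A(x^*)\|_{\ell_p}\le\beta\|z-x^*\|\qquad\text{for all sparse } z .
\end{equation}
This is the hypothesis of the greedy theory of Ehler, Fornasier and Sigl \cite[(3.1)]{EFS}. Sigl \cite{Sigl} calls it the \emph{boundedness and coercivity condition} (BCC). Imposed at every sparse $x^*$, it becomes the nonlinear \emph{restricted isometry property} (RIP). Linear compressed sensing rests on the fact that the RIP, with $\beta/\alpha$ below an absolute constant, also makes recovery \emph{efficient} \cite{CRT}. The question we address is how much of this fact survives for nonlinear maps.

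Let us recall what is known. The greedy algorithm of \cite{EFS} adds one index at a time, and it solves about $N$ low-dimensional residual minimizations per step. For exact data it is proved to succeed if the ordered magnitudes of $x^*$ satisfy
\begin{equation}\label{decay}
r_{j+1}\le\kappa r_j,\qquad\text{where}\quad \kappa^2<\frac{\alpha^2}{\alpha^2+\beta^2}\le\frac12 .
\end{equation}
Its authors name this decay condition, and the need for global optimization in the subproblems, as its two drawbacks. Sigl \cite{Sigl} developed iteratively reweighted least squares (IRLS) for the subproblems. In her phase retrieval experiments the decay rate had little influence once IRLS was used. This raises the possibility that a good enough inner solver makes decay unnecessary.

Guarantees without decay use further structure. Blumensath \cite{Blumensath} assumes that the Jacobians have the RIP and that the linearization error is uniformly small. Other results assume restricted convexity \cite{BRB} or a particular random model \cite{PV}; see \cite{CM} for a recent unified framework. For linear maps, the interplay of RIP and decay in Orthogonal Matching Pursuit was studied in \cite{DW}, and the sharp RIP constant for that algorithm is $1/\sqrt{k+1}$ \cite{Mo}. To our knowledge, the complexity of \eqref{problem} under \eqref{bcc} has not been determined before.

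\subsection{The contribution of this paper}

After rescaling $A$ we may write $\alpha^2=1-\delta$ and $\beta^2=1+\delta$. Let $\sigma_j$ be the Euclidean error of the best $j$-term approximation of $x^*$. Our main result, Theorem \ref{main}, states that the optimal number of evaluations of $A$ is of order $N^{\ell}$, where $\ell$ is the smallest integer such that
\begin{equation}\label{exponent}
\sigma_{j+\ell}^2<\frac{1-\delta^2}{1+\delta^2}\,\sigma_j^2\qquad\text{whenever }\sigma_j>0 .
\end{equation}
Here the magnitudes of $x^*$ are fixed, $N\to\infty$, and fewer than $k$ critical values of $\delta$ are excluded. This has three consequences.
\begin{itemize}
\item Over all $k$-sparse vectors the exponent is $\lceil2\delta^2k/(1+\delta^2)\rceil$. The threshold for a cost linear in $N$ is $\delta=1/\sqrt{2k-1}$.
\item For a linear cost at every sparsity, the sharp replacement of the bound in \eqref{decay} is $2\alpha^2\beta^2/(\alpha^4+\beta^4)$. Moreover, \emph{every} $\kappa<1$ gives an exponent bounded independently of $k$.
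\item Geometric decay in the sense of \eqref{exponent} is necessary for a bounded exponent. This remains true if the subproblems are solved exactly at unit cost, so no inner solver can remove it.
\end{itemize}

The obstruction persists under the full RIP. We construct smooth RIP maps, with RIP Jacobians and $m=O(k\log(eN/k))$, for which the exponent is at least $\lceil\delta^2k/2\rceil$ (Theorem \ref{riplower}). With a second algorithm this gives the complexity $N^{\Theta(1+\delta^2k)}$, uniformly in $k$, $\delta\le1/2$ and $N\ge9k^4$ (Corollary \ref{uniform}).

Two features of our algorithm give the sharp constant. It probes with steps as long as the entire missing part of $x^*$, although such steps may increase the residual. It also compares two candidates within a single vector, giving them opposite signs.

Selection by pairwise tests is classical in statistics \cite{DL}. Our lower bounds follow the method of hiding an instance behind a fixed function \cite{NY}, which was applied to approximately convex and approximately submodular functions in \cite{SV,HS}. The RIP construction uses the slow spirals of John \cite{John}. Exponents given by the largest number of coordinates that must be found simultaneously also occur in the learning of sparse functions \cite{JMS}.

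Our results have three limitations. The constant in front of $N^\ell$ grows like $e^{O(k^2\log k)}$ or faster near critical values, so the optimal algorithm is not intended for practical use. Under the full RIP we determine the worst-case exponent only up to a factor of four. Finally, the lower bounds concern the class of all maps satisfying the hypotheses, and not a particular random ensemble.

\subsection{Outline of the paper}

Section 2 fixes the setting and presents the algorithm, and Section 3 proves the upper bounds. Section 4 contains the lower bounds and the main theorem. Section 5 treats the condition used in phase retrieval.

\section{Sparse Residual Minimization by Tournaments}

For $\Lambda\subset\{1,\dots,N\}$ we denote by $\R^\Lambda$ the vectors supported in $\Lambda$, and by $x_\Lambda$ the projection of $x$ onto this space. The vector $H_jx$ retains $j$ entries of $x$ of largest magnitude, and $\sigma_j(x)=\|x-H_jx\|$. An $\eta$-net of a set is a subset within distance $\eta$ of each of its points. A ball or sphere of radius $R$ in $\R^d$ has an $\eta$-net with at most $(1+2R/\eta)^d$ points, and we always use nets of such size. Absolute constants are denoted by $C$.

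\subsection{Problem Setting and the Exponent of a Vector}

Throughout, $0<\alpha<\beta$ are known, and
\[
\delta:=\frac{\beta^2-\alpha^2}{\beta^2+\alpha^2},\qquad
\theta:=\frac{(\beta^2-\alpha^2)^2}{\alpha^4+\beta^4}=\frac{2\delta^2}{1+\delta^2}\in(0,1).
\]

\begin{definition}
A continuous map $A$ satisfies the \emph{BCC at} $x^*\in\Sigma_k\setminus\{0\}$ if \eqref{bcc} holds for all $z\in\Sigma_{3k}$. It satisfies the \emph{RIP} if \eqref{bcc} holds for all $z,x^*\in\Sigma_{3k}$.
\end{definition}

\begin{definition}
For $x\neq0$ and an integer $\ell\ge0$ we set
\[
\rho_\ell(x):=\min_{j:\,\sigma_j(x)>0}\Big(1-\frac{\sigma_{j+\ell}(x)^2}{\sigma_j(x)^2}\Big)^{1/2},
\qquad
\ell_\delta(x):=\min\{\ell:\ \rho_\ell(x)^2>\theta\}.
\]
We call $\delta$ \emph{critical} for $x$ if $\rho_\ell(x)^2=\theta$ for some $\ell$.
\end{definition}

The number $\ell_\delta(x)$ is the exponent in \eqref{exponent}. It depends only on the \emph{profile} of $x$, the ordered list of its nonzero magnitudes. For $x\in\Sigma_k$ and $\ell\le k$ we have $\rho_\ell(x)^2\ge\ell/k$. Equality holds for \emph{flat} vectors, which have $k$ nonzero entries of equal magnitude.

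Our algorithms use only values of the scalar residual $f$. Our lower bounds apply to a much stronger kind of access.

\begin{definition}
A \emph{query} is either a point $z\in\R^N$, answered by the germ of $A$ at $z$, or a set $\Lambda$ with $|\Lambda|\le3k$, answered by the whole restriction of $A$ to $\R^\Lambda$. An algorithm receives $y$ and may choose its queries adaptively and at random.
\end{definition}

Thus a single query provides all derivatives at a point, or the global solution of any weighted or unweighted residual minimization on a small support.

\subsection{The Tournament Greedy Algorithm}

Fix $1\le\ell\le k$ and $\sqrt\theta<\rho\le1$, and put
\begin{equation}\label{param}
(a,b):=\frac{(\beta^2,\alpha^2)}{\sqrt{\alpha^4+\beta^4}},\qquad
g:=\frac\alpha\beta\sqrt{2+2b\rho}-\sqrt{2-2a\rho},\qquad \eta:=\frac g{40}.
\end{equation}
Since
\[
\alpha^2(1+b\rho)-\beta^2(1-a\rho)=(\rho-\sqrt\theta)\sqrt{\alpha^4+\beta^4}>0,
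\]
we have $0<\eta\le1/20$. Given $\Lambda$, take an $\eta\alpha/(2\beta)$-net of the unit sphere of $\R^J$ for each $J\subset\Lambda^c$ with $1\le|J|\le\ell$. The union $\mathcal V_\Lambda$ of these nets is the set of \emph{candidates}.

Let a center $c\in\R^\Lambda$ and a radius $\tau\ge0$ be given. For candidates $v,w$ with disjoint supports, we say that $v$ \emph{beats} $w$ if
\begin{equation}\label{duel}
f\big(c+\tau(av-bw)\big)<f\big(c+\tau(aw-bv)\big).
\end{equation}
Ties are decided arbitrarily. The \emph{tournament} for $(\Lambda,c,\tau)$ starts with all of $\mathcal V_\Lambda$ and repeats the following round. Select remaining candidates with pairwise disjoint supports, one after another, until there are $2k$ of them or no further one can be added.
\begin{itemize}
\item If there are $2k$, compare all pairs by \eqref{duel} and delete one candidate with the most defeats.
\item If there are fewer, stop and return the union $U$ of their supports. Note that $|U|<2k\ell$.
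\end{itemize}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Tournament greedy algorithm}

\textbf{Input:} $f$, the parameters $k,\alpha,\beta,\ell,\rho$, and a tolerance $\epsilon>0$.

Keep a list of index sets, initially containing only $\emptyset$. Process each set $\Lambda$ in the list as follows, starting from $x=0$.
\begin{enumerate}
\item Set $r=f(x)$. If $r\le\epsilon/\eta$, stop the algorithm and \textbf{output} $\hat x=x$.
\item Let $\mathcal G$ be an $\eta r/\beta$-net of $\{c\in\R^\Lambda:\|c-x\|\le2r/\alpha\}$. If $f(c)\le r/2$ for some $c\in\mathcal G$, set $x=c$ and return to step 1.
\item If $|\Lambda|<k$, run the tournament for each $c\in\mathcal G$ and each multiple $\tau\in[0,2r/\alpha]$ of $\eta r/\beta$. For every index $i$ in any of the returned sets, append $\Lambda\cup\{i\}$ to the list.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Theoretical Analysis and Recovery Results}

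\subsection{Preliminary Results}

In this subsection $A$ satisfies the BCC at $x^*$, $\|y-A(x^*)\|_{\ell_p}\le\epsilon$, and $\rho_\ell(x^*)\ge\rho$. We write $S=\supp x^*$. All points evaluated by Algorithm 1 have at most $k-1+2\ell\le3k$ nonzero entries, so they satisfy
\begin{equation}\label{sandwich}
\alpha\|z-x^*\|-\epsilon\le f(z)\le\beta\|z-x^*\|+\epsilon .
\end{equation}
The algorithm need not find the entries of $x^*$ in order of magnitude. The first lemma shows that this does no harm.

\begin{lemma}\label{subsets}
For every $\Lambda$, the vector $h=x^*_{\Lambda^c}$ satisfies $\|H_\ell h\|\ge\rho_\ell(x^*)\|h\|$.
\end{lemma}
Proof: This is clear if $h\in\Sigma_\ell$. Otherwise order the entries of $x^*$ by decreasing magnitude, and let the $\ell$-th of those belonging to $h$ have rank $i\ge\ell$. Then $\|H_\ell h\|^2\ge\sigma_{i-\ell}^2-\sigma_i^2$ and $\|h-H_\ell h\|^2\le\sigma_i^2$. Hence $\|H_\ell h\|^2/\|h\|^2\ge1-\sigma_i^2/\sigma_{i-\ell}^2$. $\blacksquare$

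\begin{lemma}\label{scale}
Suppose that the processing of $\Lambda$ reaches step 3, and let $t=\|x^*_{\Lambda^c}\|$. Then $r/(4\beta)\le t\le2r/\alpha$, and some $c\in\mathcal G$ satisfies $\|c-x^*_\Lambda\|\le\eta r/\beta$.
\end{lemma}
Proof: Step 1 did not stop, so $\epsilon<\eta r$, and \eqref{sandwich} gives $\|x-x^*\|\le2r/\alpha$. As $\|x-x^*\|^2=\|x-x^*_\Lambda\|^2+t^2$, we obtain the upper bound on $t$ and the existence of $c$. Step 2 did not move, so
\[
r/2<f(c)\le\beta t+\eta r+\epsilon\le\beta t+r/10 .\qquad\blacksquare
\]

The next lemma is the core of the upper bound.

\begin{lemma}\label{progress}
If the processing of a set $\Lambda$ with $|\Lambda|<k$ reaches step 3, then one of its tournaments returns a set that meets $S\setminus\Lambda$.
\end{lemma}
Proof: Take $t$ and $c$ from Lemma \ref{scale}, and a radius $\tau$ from step 3 with $|\tau-t|\le\eta r/\beta$. Put $u=x^*_{\Lambda^c}/t$ and $v_0=H_\ell u/\|H_\ell u\|$. Lemma \ref{subsets} gives $\langle v_0,u\rangle\ge\rho$. Choose a candidate $v$ with $\supp v\subset\supp v_0$ and $\|v-v_0\|\le\eta\alpha/(2\beta)$. Then $t\|v-v_0\|\le\eta r/\beta$.

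We claim that $v$ beats every candidate $w$ whose support avoids $S$. Such a $w$ is orthogonal to $u$, $v_0$ and $v$. Since $a^2+b^2=1$,
\begin{align*}
\|x^*_\Lambda+t(av_0-bw)-x^*\|^2&=t^2\big(2-2a\langle v_0,u\rangle\big)\le t^2(2-2a\rho),\\
\|x^*_\Lambda+t(aw-bv_0)-x^*\|^2&=t^2\big(2+2b\langle v_0,u\rangle\big)\ge t^2(2+2b\rho).
\end{align*}
Replacing $(x^*_\Lambda,t,v_0)$ by $(c,\tau,v)$ moves each of these two points by at most $3\eta r/\beta$. By \eqref{sandwich} and $\epsilon<\eta r$, the right-hand side of \eqref{duel} therefore exceeds the left-hand side by at least
\[
g\beta t-8\eta r\ge(g/4-g/5)\,r>0 .
\]
This proves the claim.

Now consider a round in which $v$ is one of $2k$ selected candidates. Their supports are disjoint and $\supp v\subset S$, so at most $k-1$ of the others meet $S$. Thus $v$ has at most $k-1$ defeats. The average number of defeats is $(2k-1)/2$, so the deleted candidate has at least $k$. Consequently $v$ is never deleted. In the final round the selected family is maximal, so $U$ meets $\supp v\subset S\setminus\Lambda$. $\blacksquare$

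\subsection{Recovery Guarantee and Cost of Algorithm 1}

\begin{theorem}\label{upper}
Let $A$ satisfy the BCC at $x^*$, let $\|y-A(x^*)\|_{\ell_p}\le\epsilon$, and let $\rho_\ell(x^*)\ge\rho>\sqrt\theta$. Put $G=5\beta/(\alpha\eta)$. Then Algorithm 1 outputs $\hat x\in\Sigma_k$ with
\[
\|\hat x-x^*\|\le(1+1/\eta)\,\epsilon/\alpha
\]
after at most $G^{Ck^2}\big(N^\ell+\log(1+f(0)/\epsilon)\big)$ evaluations of $f$.
\end{theorem}
Proof: Each move in step 2 halves $r$. Hence each set is processed with at most $1+\log_2(1+f(0)/\epsilon)$ passes through step 2, and each pass costs at most $G^k$ evaluations. Step 3 runs at most $G^{k+1}$ tournaments. Each of them makes at most $|\mathcal V_\Lambda|\le\ell(GN)^\ell$ deletions, at a cost of at most $4k^2$ evaluations per deletion. A set has at most $2k\ell G^{k+1}$ successors, and the depth is at most $k$. As $G\ge100$, the stated count follows.

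Suppose that the list is exhausted without an output. Then every listed set reaches step 3. By Lemma \ref{progress}, each listed $\Lambda\subsetneq S$ has a successor contained in $S$. By induction $S$ itself is listed. For $\Lambda=S$ we have $t=0$, which contradicts Lemma \ref{scale}. So there is an output. It satisfies $f(\hat x)\le\epsilon/\eta$, and \eqref{sandwich} gives the error bound. $\blacksquare$

\begin{remark}\label{time}
For fixed $k$ and $G$, the bookkeeping costs only a further factor polylogarithmic in $N$. Place the candidates at the leaves of a balanced binary tree. At each node, store the nonzero counts $n(J)$ of remaining candidates below it whose support contains $J$. The number of those avoiding a set $U$ is $\sum_{J\subset U}(-1)^{|J|}n(J)$. Each selection and each deletion then needs one path in the tree.
\end{remark}

\subsection{A Bound that is Uniform in the Sparsity}

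At the price of a constant factor in the worst-case exponent, the factor $G^{Ck^2}$ can be removed. We combine long probes with hard thresholding \cite{BD}.

\begin{theorem}\label{iht}
Let $\delta\le1/2$, let $A$ satisfy the BCC at $x^*$, and let $y=A(x^*)$. Put $\ell=\lceil3072\,\delta^2k\rceil$. There is a deterministic iteration with $\|x^n-x^*\|\le2^{1-n}\|x^*\|$. Each step uses at most $3(33N)^\ell$ evaluations of $f$ and at most one linear program of size $N^{O(\ell)}$.
\end{theorem}
Proof: Normalize $\alpha^2=1-\delta$ and $\beta^2=1+\delta$, and start from $x^0=0$. Given $x=x^n\in\Sigma_k$, let $h=x^*-x$ and $r=f(x)$. We may assume $r>0$.

If $\ell>k$, take an $r/8$-net of $\{z\in\R^J:\|z-x\|\le2r\}$ for every $J$ with $|J|=k$, and minimize $f$ over these nets. One of the points is within $r/8$ of $x^*$, so the residual is at least halved. The claim follows since $\beta/\alpha\le2$.

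If $\ell\le k$, let $\mathcal V$ be the union of $1/2$-nets of the unit spheres of all $\R^J$ with $|J|=\ell$. For $v\in\mathcal V$ compute
\[
q_v=\frac{f(x-rv)^2-f(x+rv)^2}{4r}.
\]
The BCC gives
\[
|q_v-\langle h,v\rangle|\le\delta\,\frac{\|h\|^2+r^2}{2r}\le2\delta\|h\| .
\]
Let $\hat h\in\R^N$ minimize $\max_{v\in\mathcal V}|q_v-\langle\hat h,v\rangle|$. Then $|\langle\hat h-h,v\rangle|\le4\delta\|h\|$ on $\mathcal V$, and so $\|(\hat h-h)_J\|\le8\delta\|h\|$ whenever $|J|\le\ell$. Splitting a set $J$ with $|J|\le2k$ into at most $3k/\ell$ such blocks gives
\[
\|(\hat h-h)_J\|\le8\delta\sqrt{3k/\ell}\,\|h\|\le\|h\|/4 .
\]
Set $x^{n+1}=H_k(x+\hat h)$ and $J=\supp x^{n+1}\cup\supp x^*$. Since $x^{n+1}$ is a best $k$-term approximation of $(x+\hat h)_J$, we conclude that $\|x^{n+1}-x^*\|\le2\|(\hat h-h)_J\|\le\|h\|/2$. $\blacksquare$

\section{Lower Bounds and Optimality}

\subsection{Hidden Supports}

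Fix a profile $r_1\ge\dots\ge r_k>0$ and an index $0\le j<k$. The BCC and the RIP are invariant under $A\mapsto tA(\cdot/t)$, so we may assume $\sigma_j=1$. Let $c=(r_1,\dots,r_j,0,\dots,0)$. Let $u\ge0$ be the unit vector obtained by placing $r_{j+1},\dots,r_k$ at uniformly random distinct positions in $\{j+1,\dots,N\}$. Throughout this section,
\[
x^*=c+u,\qquad T=\supp u,\qquad w=z-c .
\]

\begin{definition}
Let $h\ge3k$. A family of maps $A_u$ is \emph{$(\ell,h)$-hidden} if there are a vector $y$, a map $A_\circ$ and sets $U(z)\subset\supp z\cup\supp c$ with $|U(z)|\le h$, all independent of $u$, such that
\begin{enumerate}
\item[(a)] $A_u(x^*)=y$;
\item[(b)] $A_u=A_\circ$ in a neighborhood of $z$ whenever $|U(z)\cap T|\le\ell$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{hiding}
On an $(\ell,h)$-hidden family, the output of any algorithm with at most $Q$ queries satisfies
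\[
\mathbb P\big(\|\hat x-x^*\|\le1/2\big)\le Q\,(hk/N)^{\ell+1}+k/\sqrt N .
\]
\end{lemma}
Proof: Fix the random choices of the algorithm and run it on $(A_\circ,y)$ for at most $Q$ queries. Associate the set $U(z)$ with a point query $z$, and the set $\Lambda$ with a query $\Lambda$. These sets do not depend on $u$.

Any $\ell+1$ given indices lie in $T$ with probability at most $((k-j)/(N-j))^{\ell+1}\le(k/N)^{\ell+1}$. Outside an event of probability at most $Q(hk/N)^{\ell+1}$, each associated set therefore meets $T$ in at most $\ell$ indices. Note that $U(z)\cap T\subset\Lambda\cap T$ for all $z\in\R^\Lambda$. By (b), the run on $(A_u,y)$ then receives the same answers, and so it produces a fixed output $\hat x_\circ$.

Two signals with disjoint sets $T$ are at distance $\sqrt2$, so they cannot both be within $1/2$ of $\hat x_\circ$. Two independent copies of $T$ intersect with probability at most $k^2/N$. Hence $\mathbb P(\|\hat x_\circ-x^*\|\le1/2)^2\le k^2/N$. $\blacksquare$

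\medskip
To reduce the number of measurements we use a standard property of Gaussian matrices, which follows from \cite{Schechtman}. For $1\le p\le2$ and $0<\varepsilon<1$ there is a linear map $\Phi:\R^{N+1}\to\R^m$ with $m\le C\varepsilon^{-2}k\log(eN/k)$ such that
\begin{equation}\label{Phi}
(1-\varepsilon)\|v\|\le\|\Phi v\|_{\ell_p}\le(1+\varepsilon)\|v\|\qquad\text{for all $8k$-sparse } v .
\end{equation}

\subsection{The Exact Exponent}

\begin{lemma}\label{bcchard}
If $\|H_\ell u\|^2<\theta$, then there is an $(\ell,h)$-hidden family of Lipschitz maps $A_u$ that satisfy \eqref{bcc} for all $z\in\R^N$. Here $h$ does not depend on $N$.
\end{lemma}
Proof: Choose $\alpha<\alpha_1<\beta_1<\beta$ and $\gamma>0$ such that
\[
\lambda:=\frac{\beta_1^2-\alpha_1^2}{\sqrt{\alpha_1^4+\beta_1^4}}\ge\|H_\ell u\|+\gamma .
\]
Let $w_+$ and $w_-$ be the positive and negative parts of $w$. Writing $\med$ for the median of three numbers, define
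\begin{gather*}
A_\circ(z)=\alpha_1\big(1+\|w\|^2+2\lambda\|w_-\|\big)^{1/2},\\
A_u(z)=\med\big\{\alpha\|z-x^*\|,\ A_\circ(z),\ \beta\|z-x^*\|\big\}.
\end{gather*}
We regard these scalars as multiples of the first unit vector of $\R^m$. Then $A_u$ is Lipschitz, $A_u(x^*)=0=:y$, and \eqref{bcc} holds everywhere.

Let $U(z)$ consist of the indices $i$ with $(w_+)_i>\gamma\|w_+\|/\sqrt k$ or $(w_-)_i>\gamma\|w_-\|/\sqrt k$. There are at most $h=3k/\gamma^2$ of them. Suppose $|U(z)\cap T|\le\ell$. Splitting $T$ into its parts inside and outside $U(z)$, and using $u\ge0$, we get
\[
0\le\langle w_\pm,u\rangle\le(\|H_\ell u\|+\gamma)\|w_\pm\|\le\lambda\|w_\pm\| .
\]
Therefore
\begin{equation}\label{range}
1+\|w\|^2-2\lambda\|w_+\|\le\|z-x^*\|^2\le1+\|w\|^2+2\lambda\|w_-\| .
\end{equation}
The Cauchy--Schwarz inequality gives
\[
2\lambda\big(\alpha_1^2\|w_-\|+\beta_1^2\|w_+\|\big)\le2(\beta_1^2-\alpha_1^2)\|w\|\le(\beta_1^2-\alpha_1^2)(1+\|w\|^2).
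\]
This says that $A_\circ(z)^2\le\beta_1^2(1+\|w\|^2-2\lambda\|w_+\|)$. Together with \eqref{range} we obtain
\begin{equation}\label{inside}
\alpha_1\|z-x^*\|\le A_\circ(z)\le\beta_1\|z-x^*\| .
\end{equation}
Since $A_\circ(z)>0$, it lies strictly between the other two arguments of the median. By continuity, $A_u=A_\circ$ near $z$. $\blacksquare$

\medskip
Both inequalities in the Cauchy--Schwarz step are equalities when $\|w\|=1$ and $\|w_+\|:\|w_-\|=\beta_1^2:\alpha_1^2$. These are the proportions of the probes in \eqref{duel}, which is why the upper and lower bounds meet.

\begin{theorem}\label{main}
Fix $k\ge1$, $1\le p\le2$ and $0<\alpha<\beta$. Consider algorithms that receive $y=A(x^*)$ and must succeed with probability at least $2/3$ for every $A$ satisfying the BCC at $x^*$. As $N\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] Let $x^*$ range over the vectors with a given profile $r_1\ge\dots\ge r_k>0$ for which $\delta$ is not critical. The optimal number of queries for reaching $\|\hat x-x^*\|<r_k/2$ is
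\[
\Theta\big(N^{\ell_\delta(x^*)}\big).
\]
\item[(ii)] Let $x^*$ range over $\Sigma_k\setminus\{0\}$, and suppose that $\theta k$ is not an integer. The optimal number of queries for reaching $\|\hat x-x^*\|\le\|x^*\|/2$ is
\[
\Theta\big(N^{\lceil2\delta^2k/(1+\delta^2)\rceil}\big).
\]
\end{enumerate}
In both cases Algorithm 1 attains the optimal order.
\end{theorem}
Proof: (i) Let $L=\ell_\delta(x^*)$. The upper bound is Theorem \ref{upper} with $\ell=L$, $\rho=\rho_L(x^*)$, and $\epsilon$ a small multiple of $\alpha r_k$. For the lower bound, $\rho_{L-1}(x^*)^2<\theta$ because $\delta$ is not critical. Choose $j$ attaining the minimum that defines $\rho_{L-1}(x^*)$, so that $\|H_{L-1}u\|^2<\theta$. Since $r_k\le\sigma_j=1$, Lemmas \ref{hiding} and \ref{bcchard} give $Q\ge\frac13(N/(hk))^L$ for $N\ge9k^2$.

(ii) Let $L=\lceil\theta k\rceil$. For the upper bound apply Theorem \ref{upper} with $\ell=L$, $\rho=\sqrt{L/k}$, and $\epsilon$ a small multiple of $f(0)$. For the lower bound argue as in (i) with a flat profile and $j=0$. $\blacksquare$

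\begin{remark}
If $r_{j+1}\le\kappa r_j$ for all $j$, then $\sigma_{j+\ell}\le\kappa^\ell\sigma_j$. The exponent is thus at most $\ell$, for every $k$, as soon as
\[
\kappa^{2\ell}<1-\theta=\frac{2\alpha^2\beta^2}{\alpha^4+\beta^4}.
\]
This is sharp as $k\to\infty$, since the profile $r_j=\kappa^j$ has $\rho_\ell^2=(1-\kappa^{2\ell})/(1-\kappa^{2k})$. Polynomial decay does not suffice. For $r_j=j^{-q}$, the entries of index larger than $k/2$ differ by factors of at most $2^q$, so the exponent is at least $\theta k/2^{2q+1}$.
\end{remark}

\begin{remark}
The hard maps can be made bi-Lipschitz on $\Sigma_{3k}$, with constants independent of $N$, so that all sparse vectors are stably identifiable. Let $\chi(z)=\max\{0,1-\beta\|z-x^*\|/\alpha\}$ and $B(z)=(w-\chi(z)u,\ \chi(z)-1)$. The map $B$ is Lipschitz and vanishes at $x^*$, and $w$ is a $\sqrt2$-Lipschitz function of $B(z)$. Where \eqref{inside} holds we have $\|z-x^*\|\ge\alpha_1/\beta_1>\alpha/\beta$, so $\chi$ vanishes nearby. It now suffices to replace $\beta$ in the median by a number in $(\beta_1,\beta)$ and to append a small multiple of $\Phi B$ to $A_u$.
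\end{remark}

\subsection{Explicitly Given Maps}

One might hope that reading a formula for $A$ is more useful than querying it. We exclude this under the randomized Strong Exponential Time Hypothesis \cite{IP}. We use only its consequence that, for no $\varepsilon>0$, satisfiability of CNF formulas in $n$ variables can be decided in randomized time $2^{(1-\varepsilon)n}$ times a polynomial in the formula size.

\begin{theorem}
Assume this hypothesis. Fix $k$ and rational $0<\alpha<\beta$ such that $\theta k$ is not an integer, and let $L=\lceil\theta k\rceil$. Let $A$ be given by a program of length $P$ whose running time is polynomial in $P$, the input length and the number of requested digits. For no $\varepsilon>0$ is there a randomized algorithm that finds $\supp x^*$ in time $N^{L-\varepsilon}P^{O(1)}$ whenever $A$ satisfies the BCC at a flat unit vector $x^*$ with $A(x^*)=0$.
\end{theorem}
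Proof: Take a formula with $n$ variables, padded so that $L$ divides $n$ and $q=2^{n/L}\ge k$. Adding random parity constraints \cite{VV} produces $O(n)$ circuits in the same variables, whose solutions all satisfy the formula. If the formula is satisfiable, then with constant probability one of the circuits has exactly one solution. It suffices to find the solution of such a circuit.

Identify assignments with polynomials $\pi$ of degree less than $L$ over $\mathbb F_q$. Fix distinct $\zeta_1,\dots,\zeta_k\in\mathbb F_q$, and index $N=kq$ coordinates by $\{1,\dots,k\}\times\mathbb F_q$. For the solution $\pi$, let $x^*=u$ be the nonnegative flat unit vector on $T=\{(i,\pi(\zeta_i)):1\le i\le k\}$. Any $L$ elements of $T$ determine $\pi$.

Consider the map $A_u$ of Lemma \ref{bcchard}, with $\ell=L-1$ and rational $\alpha_1,\beta_1,\gamma$. It can be evaluated without knowing $\pi$. Given $z$, compute $U(z)$, interpolate through each of its $L$-element subsets with distinct first components, and test the resulting assignments. Their number is bounded independently of $n$. If one is the solution, then $u$ is known and the median can be computed. Otherwise $|U(z)\cap T|\le\ell$, and the value is $A_\circ(z)$.

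This program has length polynomial in the size of the circuit. Run the supposed algorithm on it, stopping at its time bound, and check the assignment obtained. This decides satisfiability in time $2^{(1-\varepsilon/L)n}$ times a polynomial, a contradiction. $\blacksquare$

\medskip
By Remark \ref{time}, Algorithm 1 matches this bound up to logarithmic factors.

\subsection{The Full Restricted Isometry Property}

We now construct hard maps that preserve \emph{all} distances between sparse vectors with the prescribed constants. The points at which nothing may be revealed lie on a Lipschitz graph over $u^\perp$. We keep this graph fixed and rotate the height above it slowly into a new coordinate direction.

\begin{theorem}\label{riplower}
Let $\alpha^2=1-\delta$, $\beta^2=1+\delta$ and $1\le p\le2$. Suppose $\rho:=\|H_{2\ell}u\|<\delta$. Then there is an $(\ell,3k)$-hidden family of $C^\infty$ maps $A_u:\R^N\to\R^m$ with the RIP, where
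\[
m\le C(\delta-\rho)^{-2}k\log(eN/k).
\]
Their Jacobians at all points of $\Sigma_{3k}$ have the RIP with the same constants.

In particular, for $N\ge9k^2$, recovering flat $k$-sparse vectors under the RIP with relative error $1/2$ and probability $2/3$ requires at least
\begin{equation}\label{ripbound}
\frac13\Big(\frac{N}{3k^2}\Big)^{\lceil\delta^2k/2\rceil}
\end{equation}
queries.
\end{theorem}
Proof: Put $\varepsilon=(\delta-\rho)/12$ and $M=(1-\rho^2)^{-1/2}$. Since $\int_0^{1/2}ds/s=\infty$, there are $\tau>0$ and a smooth function $\vartheta:[0,\infty)\to[0,\pi/2]$ with
\[
\vartheta=0\text{ on }[0,\tau],\qquad\vartheta=\pi/2\text{ on }[1/2,\infty),\qquad0\le s\,\frac{d\vartheta}{ds}\le\varepsilon .
\]

\emph{Step 1: the graph.} Write $w=w_\perp+tu$ with $w_\perp\perp u$, and let $Z=\{w:|\supp w\cap T|\le\ell\}$. A difference $\Delta w$ of two points of $Z$ has at most $2\ell$ nonzero entries in $T$. Hence $|\Delta t|\le\rho\|\Delta w\|$, or equivalently $|\Delta t|\le\rho M\|\Delta w_\perp\|$. So $Z$ is the graph of a $\rho M$-Lipschitz function on a subset of $u^\perp$, which vanishes at $0$.

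Extend this function to $u^\perp$ with the same Lipschitz constant, mollify it, and subtract its value at $0$. This gives a smooth $\rho M$-Lipschitz function $\psi$ such that $\phi(w):=t-\psi(w_\perp)$ satisfies
\[
\phi(0)=0,\qquad\phi(u)=1,\qquad|\phi|\le\tau/2\text{ on }Z .
\]
Since $1+\rho^2M^2=M^2$, the function $\phi$ is $M$-Lipschitz.

\emph{Step 2: the rotation.} Regard $\R^N$ as a subspace of $\R^{N+1}$, and set
\[
R=\sqrt{1+\|w\|^2},\qquad s=|\phi(w)|/R\le M,\qquad\omega=\cos\vartheta(s)\,u+\sin\vartheta(s)\,e_{N+1}.
\]
Define
\[
B_u(z)=w+\phi(w)(\omega-u)=w_\perp+\psi(w_\perp)u+\phi(w)\,\omega .
\]
This map is smooth, because $\vartheta$ vanishes near $0$. We have $B_u(x^*)=e_{N+1}$, since $s=1/\sqrt2$ at $x^*$. Also $B_u(z)=w$ on the open set where $|\phi(w)|<\tau$.

\emph{Step 3: the distortion.} Take two points $z,z'$, labeled so that $s\le s'$. Let $\Delta$ denote the value at $z$ minus the value at $z'$. Then
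\[
\Delta B_u=V+\phi\cdot(\omega-\omega'),\qquad V:=\Delta w_\perp+\Delta\psi\,u+\Delta\phi\,\omega' .
\]
The derivative bound on $\vartheta$ gives $s(\vartheta(s')-\vartheta(s))\le\varepsilon(s'-s)$. Hence
\begin{equation}\label{spiral}
|\phi|\,\|\omega-\omega'\|\le\varepsilon R(s'-s)=\varepsilon\big(|\phi'|-|\phi|+s'(R-R')\big)\le2\varepsilon M\|\Delta w\| .
\end{equation}
Let $E=\|\Delta w_\perp\|^2+(\Delta\psi)^2+(\Delta\phi)^2$. Then
\[
\|\Delta w\|^2=E+2\Delta\psi\Delta\phi,\qquad\|V\|^2=E+2\cos\vartheta(s')\,\Delta\psi\Delta\phi ,
\]
so $\|V\|^2$ lies between $E$ and $\|\Delta w\|^2$. The Lipschitz bound on $\psi$ can be written as $(\Delta\psi)^2\le\rho^2(\|\Delta w_\perp\|^2+(\Delta\psi)^2)$, and it implies $2|\Delta\psi\Delta\phi|\le\rho E$. Therefore
\[
\frac{\|\Delta w\|^2}{1+\rho}\le\|V\|^2\le\frac{\|\Delta w\|^2}{1-\rho}.
\]
Dividing by $M^2$ and using \eqref{spiral}, we obtain for all $z,z'\in\R^N$
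\begin{equation}\label{global}
\big(\sqrt{1-\rho}-2\varepsilon\big)\|z-z'\|\le M^{-1}\|B_u(z)-B_u(z')\|\le\big(\sqrt{1+\rho}+2\varepsilon\big)\|z-z'\| .
\end{equation}

\emph{Step 4: the hidden family.} Let $\chi$ be a smooth function that equals $1$ near $\Sigma_{3k}$ and vanishes where $\dist(z,\Sigma_{3k})\ge\tau/(4M)$. With $\Phi$ from \eqref{Phi}, define
\[
A_u(z)=M^{-1}\Phi\big(w+\chi(z)(B_u(z)-w)\big),\qquad A_\circ(z)=M^{-1}\Phi w,\qquad y=M^{-1}\Phi e_{N+1}.
\]
For $z,z'\in\Sigma_{3k}$, the vector $B_u(z)-B_u(z')$ differs from $z-z'$ by a combination of $u$ and $e_{N+1}$, so it is $8k$-sparse. By \eqref{Phi} and \eqref{global}, $A_u$ has the RIP with the constants
\[
\sqrt{1-\rho}-3\varepsilon\ge\alpha\qquad\text{and}\qquad\sqrt{1+\rho}+4\varepsilon\le\beta .
\]
The same argument applies to difference quotients at a point of $\Sigma_{3k}$ in a $6k$-sparse direction, and hence to the Jacobians.

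Let $U(z)=\supp H_{3k}z$, and suppose $|U(z)\cap T|\le\ell$. Then $H_{3k}z-c\in Z$. If $\dist(z,\Sigma_{3k})<\tau/(2M)$, it follows that $|\phi(w)|<\tau$. Otherwise $\chi$ vanishes near $z$. In both cases $A_u=A_\circ$ near $z$, so the family is $(\ell,3k)$-hidden.

Finally, take a flat profile, $j=0$ and $\ell=\lceil\delta^2k/2\rceil-1$. Then $\rho^2=2\ell/k<\delta^2$, and Lemma \ref{hiding} gives \eqref{ripbound}. $\blacksquare$

\medskip
Thus the assumption on the linearization error in \cite{Blumensath} cannot be replaced by the RIP of the map itself, whatever algorithm is used. Combining Theorems \ref{iht} and \ref{riplower} gives the threshold for polynomial complexity.

\begin{corollary}\label{uniform}
Let $0<\delta\le1/2$ and $N\ge9k^4$. Under the RIP, the optimal number $Q$ of queries for recovering every $k$-sparse vector with relative error $1/2$ and probability $2/3$ satisfies
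\[
\tfrac13N^{\frac12\lceil\delta^2k/2\rceil}\le Q\le N^{C(1+\delta^2k)} .
\]
Along any sequence of such parameters, $Q$ is polynomial in $N$ if and only if $\delta=O(k^{-1/2})$.
\end{corollary}

\section{The Condition for Phase Retrieval}

Phaseless measurements do not distinguish $x^*$ from $-x^*$. For this case \cite[(3.8)]{EFS} and \cite{Sigl} replace \eqref{bcc} by
\begin{equation}\label{lifted}
\alpha D(z)\le\|A(z)-A(x^*)\|_{\ell_p}\le\beta D(z),\qquad D(z):=\|zz^T-x^*x^{*T}\|_{HS},
\end{equation}
which we again impose on $\Sigma_{3k}$. Note that $D(z)^2=\|z\|^4+\|x^*\|^4-2\langle z,x^*\rangle^2$. The worst-case exponent now grows like $\delta k$ instead of $\delta^2k$.

\begin{theorem}
Fix $k$, $0<\alpha<\beta$ and $0<\varepsilon\le1/2$, and put $\theta'=1-\alpha^2/\beta^2=2\delta/(1+\delta)$. Consider the task of reaching $D(\hat x)\le\varepsilon\|x^*\|^2$ from $y=A(x^*)$ under \eqref{lifted}, where $x^*\in\Sigma_k\setminus\{0\}$.
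\begin{enumerate}
\item[(i)] For fixed $\rho>\sqrt{\theta'}$, $O(N^\ell)$ evaluations of $f$ suffice whenever $\rho_\ell(x^*)\ge\rho$.
\item[(ii)] If $\ell<\theta'k$, then $\Omega(N^{\ell+1})$ queries are necessary for flat vectors.
\end{enumerate}
If $\theta'k$ is not an integer, the worst-case complexity is therefore $\Theta(N^{\lceil2\delta k/(1+\delta)\rceil})$.
\end{theorem}
Proof: (i) Let $R=\sqrt{f(0)/\alpha}$, so that $\|x^*\|\le R\le\sqrt{\beta/\alpha}\,\|x^*\|$. Let $\eta>0$ be small, depending only on $\beta/\alpha$, $\rho$ and $\varepsilon$. Grow a list of sets as in Algorithm 1, with the following rule. For each $\Lambda$, evaluate $f$ at all points $c$ of an $\eta R$-net of the ball of radius $R$ in $\R^\Lambda$. If $|\Lambda|<k$, then for each such $c$ and each $\tau$ in an $\eta R$-net of $[0,R]$, minimize $f(c+\tau v)$ over $v\in\mathcal V_\Lambda$. Append $\Lambda\cup\{i\}$ for every $i$ in the support of the minimizer. At the end, output an evaluated point with the smallest residual. This takes $O(N^\ell)$ evaluations.

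By homogeneity assume $\|x^*\|=1$. For a listed set $\Lambda\subset\supp x^*$, put $t=\|x^*_{\Lambda^c}\|$ and $d=D(x^*_\Lambda)=t\sqrt{2-t^2}$. If $d\le\alpha\varepsilon/(2\beta)$, then for small $\eta$ some net point has $f(c)\le\alpha\varepsilon$, and the output is correct.

Otherwise let $u=x^*_{\Lambda^c}/t$. For a unit vector $v$ supported outside $\Lambda$ with $\lambda=\langle v,u\rangle\ge0$,
\[
D(x^*_\Lambda+tv)^2=2t^2(1-\lambda)(2-t^2+\lambda t^2)\le2d^2(1-\lambda^2),
\]
with equality if $\lambda=0$. So $f(x^*_\Lambda+tv)\ge\sqrt2\,\alpha d$ whenever the support of $v$ avoids $\supp x^*$. By Lemma \ref{subsets}, some $\ell$-sparse $v$ has $f(x^*_\Lambda+tv)\le\sqrt2\,\beta d\sqrt{1-\rho^2}$. The gap between these bounds is at least
\[
\sqrt2\,\big(\alpha-\beta\sqrt{1-\rho^2}\big)\,\frac{\alpha\varepsilon}{2\beta}>0 .
\]
On bounded sets $D$ is Lipschitz with a constant independent of $N$. For small $\eta$ the gap therefore survives the passage to the nets. Thus one of the minimizers meets $\supp x^*\setminus\Lambda$, and a larger subset of $\supp x^*$ is listed. After at most $k$ such steps the first case occurs.

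(ii) Let $x^*=u$ be a random flat unit vector as in Section 4. Choose $\alpha<\alpha_1<\beta_1<\beta$ with $\lambda^2:=1-\alpha_1^2/\beta_1^2>\ell/k$, and put $\gamma=\lambda-\sqrt{\ell/k}$. Define
\[
A_\circ(z)=\alpha_1\sqrt{1+\|z\|^4},\qquad A_u=\med\{\alpha D,A_\circ,\beta D\},\qquad U(z)=\{i:|z_i|>\gamma\|z\|/\sqrt k\}.
\]
If $|U(z)\cap T|\le\ell$, then $|\langle z,u\rangle|\le\lambda\|z\|$, and so
\[
(1-\lambda^2)(1+\|z\|^4)\le D(z)^2\le1+\|z\|^4 .
\]
This means $\alpha_1D(z)\le A_\circ(z)\le\beta_1D(z)$. The family is thus $(\ell,3k/\gamma^2)$-hidden. Unit vectors $u,u'$ with disjoint supports satisfy $\|uu^T-u'u'^T\|_{HS}=\sqrt2$, so the proof of Lemma \ref{hiding} applies with $D(\hat x)$ in place of $\|\hat x-x^*\|$. $\blacksquare$

\begin{remark}
Part (i) covers every decay rate $\kappa<1$, with any $\ell$ such that $\kappa^\ell<\alpha/\beta$. Part (ii) shows that the insensitivity to decay observed in \cite{Sigl} cannot be turned into a guarantee on the basis of \eqref{lifted} alone. Such a guarantee has to use more about the measurements, for instance that they are quadratic or Gaussian.
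\end{remark}

\end{document}
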